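# A short proof of the low-rank approximation bound for weakly-connected coherent network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Min and Mallada on model reduction for undirected networks of heterogeneous SISO nodes. The theorem bounds the distance between the network transfer matrix and a rank-two model built from the first two Laplacian eigenvectors. It applies at any complex frequency where the model, the coupling and the inverse node dynamics are finite, and where the third Laplacian eigenvalue times the coupling gain exceeds an explicit threshold. First, we bound the error by the part of the output that lies outside the retained eigenvectors. Then we bound that part by the input and the error. Substituting one inequality into the other gives the theorem with its original constants, without block inversion or singular value perturbation bounds. The same lines cover any number of retained eigenvectors, and orthogonality sharpens the constants.

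## I. Introduction

A group of nodes in a dynamical network is called coherent when its members react to a disturbance in nearly the same way. Such a group can be replaced by a single aggregate node, which makes coherence a basic tool for reducing large models, particularly those of power networks [1].

The classical theory of slow coherency [1], [2] works in state space with low-order node models. A more recent frequency-domain theory allows general heterogeneous nodes. It shows that the transfer matrix of a tightly-connected network is close to a rank-one matrix, away from certain poles and zeros [3]–[5]. For networks with two coherent groups, Min and Mallada proved an explicit rank-two approximation bound [6, Theorem 1]. This is the main result of their paper, and they later extended it to rank $k$ [7, Theorem 1].

The proofs in [3], [4], [6] share one plan. They partition the inverse transfer matrix in the Laplacian eigenbasis and apply the block inversion formula. They bound the inverse of the trailing block by Weyl's inequality, and then the inverse of its Schur complement. Finally, they estimate the four blocks of the error and recombine the resulting fractions. Schur complements and Neumann series also underlie related estimates in operator theory [8], [9]. Since the final bound is compact, one may ask: can it be reached without computing any inverse?

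In this paper, we derive the bound from two inequalities on a single input-output pair. The proof uses the definition of the reduced model, the orthonormality of the eigenvectors of a symmetric matrix, and the triangle inequality. It needs only the hypotheses of [6]: the coupling, the inverse node dynamics and the reduced model are finite at the chosen frequency, and the first discarded eigenvalue times the coupling gain is above a threshold. It gives the same constants, and it shows along the way that the closed loop has no pole at that frequency.

Unlike the proofs above, ours treats the reduced model as a Galerkin approximation, and it borrows two ideas from finite element analysis. The first is that a Galerkin projection fixes its trial space, so its error depends only on the component outside that space. This is the mechanism of Babuška's estimate [10]; see also [11]. The second, familiar from Schatz's argument [12], is to absorb an error term into the left-hand side and deduce solvability from the case of zero data. The rank-two and rank-$k$ statements belong to [6], [7]. Our contribution is the short derivation and the improved constants. We invoke no result from these references, and we do not revisit the random-graph analysis of [6].

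Section II recalls the network and its reduced model. Section III states the bound and its refinement, and Section IV applies the bound to networks with two blocks. Complete proofs are in the Appendix.

*Notation:* We write $\|x\|$ for the Euclidean norm on $\mathbb C^n$ and $\|A\|$ for the induced matrix norm. The identity matrix is $I$, and $\mathbf 1_n$ is the all-ones vector of length $n$. The transpose $A^T$ is applied only to real matrices.

## II. Preliminaries

### A. Network Model

We use the model of [6]. There are $n$ nodes, with SISO transfer functions collected in $G(s)=\mathrm{diag}\{g_i(s)\}$. They interact through a scalar transfer function $f(s)$ and the Laplacian $L$ of an undirected graph with nonnegative weights. The input $u$ and output $y$ satisfy $y=G(s)(u-f(s)Ly)$, so the network transfer matrix is

$$
T_{yu}(s)=H^{-1}(s),\qquad H(s):=G^{-1}(s)+f(s)L. \tag{1}
$$

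Let $0=\lambda_1(L)\le\dots\le\lambda_n(L)$ be the eigenvalues of $L$. Fix corresponding real orthonormal eigenvectors $v_1,\dots,v_n$ with $v_1=\mathbf 1_n/\sqrt n$. Eigenvalues may be repeated.

### B. Projection onto the Slow Modes

For $1\le k<n$, let $V_k=[v_1\ \cdots\ v_k]$ and $\Lambda_k=\mathrm{diag}\{\lambda_i(L)\}_{i=1}^k$. The rank-$k$ model is

$$
T_k(s)=V_k\big(V_k^TH(s)V_k\big)^{-1}V_k^T. \tag{2}
$$

Since $V_k^TH(s)V_k=V_k^TG^{-1}(s)V_k+f(s)\Lambda_k$, this is the model $T_2(s)$ of [6] when $k=2$, and the model of [7] in general. At a point $s_0$ where $H(s_0)$ is finite, saying that $T_k(s_0)$ is finite means that $V_k^TH(s_0)V_k$ is invertible.

## III. Low-rank Approximation of the Network Transfer Matrix

### A. Rank-$k$ Approximation of $T_{yu}(s)$

The main theorem of [6] is the case $k=2$ of the next statement.

**Theorem 1** ([6], [7]). *Let $1\le k<n$. Suppose that $s_0\in\mathbb C$ is not a pole of $f(s)$, and that*

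$$
\|T_k(s_0)\|\le M_1,\qquad \max_{1\le i\le n}|g_i^{-1}(s_0)|\le M_2
$$

*for finite $M_1,M_2$. If $|f(s_0)|\lambda_{k+1}(L)>M_2+M_1M_2^2$, then $H(s_0)$ is invertible and*

$$
\|T_{yu}(s_0)-T_k(s_0)\|\le\frac{(M_1M_2+1)^2}{|f(s_0)|\lambda_{k+1}(L)-M_2-M_1M_2^2}. \tag{3}
$$

The proof is in Appendix A. It rests on two observations. The reduced model is exact whenever the true output lies in the span of $v_1,\dots,v_k$, so the error is controlled by the component of the output orthogonal to that span. The coupling amplifies this component by at least $|f(s_0)|\lambda_{k+1}(L)$, so the network equation forces it to be small. Each observation supplies one factor $M_1M_2+1$ in the numerator of (3).

*Remark.* The statement in [6] also permits equality in the threshold condition. The denominator of (3) is then zero, and the bound, read as $+\infty$, asserts nothing. Theorem 1 therefore has the full strength of the original.

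### B. Sharper Constants

Both factors $M_1M_2+1$ can be reduced by using orthogonality.

**Proposition 2.** *Let $k,s_0,M_1,M_2$ be as in Theorem 1, and put $\rho=\sqrt{1+M_1^2M_2^2}$. Replace the threshold condition by $|f(s_0)|\lambda_{k+1}(L)>\rho M_2$. Then $H(s_0)$ is invertible and*

$$
\|T_{yu}(s_0)-T_k(s_0)\|\le\frac{\rho^2}{|f(s_0)|\lambda_{k+1}(L)-\rho M_2}. \tag{4}
$$

See Appendix B for the proof. Since $T_k(s_0)\ne0$, we have $M_1>0$, and hence $\rho<1+M_1M_2$ whenever $M_2>0$. In that case (4) is strictly smaller than (3), and it remains finite in the equality case of the preceding remark.

## IV. Application: Networks with Two-block Structure

Formula (2) depends only on the range of $V_k$, not on the basis chosen for it. This gives a quick route to the two-node model of [6, Theorem 2].

Split the nodes into groups $a$ and $b$, of sizes $n_a\ge n_b\ge2$, with indicator vectors $\mathbf 1_a,\mathbf 1_b\in\mathbb R^n$. Join each pair of nodes by an edge of weight $\alpha$ if they are in the same group and of weight $\beta$ otherwise, where $0\le\beta\le\alpha$. Denote the resulting Laplacian by $L_{\rm blk}$, and set $W=[\mathbf 1_a\ \ \mathbf 1_b]$. The aggregate two-node network is $\hat T_2(s)=(\hat G^{-1}(s)+f(s)\hat L)^{-1}$, where

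$$
\hat G^{-1}(s)=\mathrm{diag}\Big\{\sum_{i\in a}g_i^{-1}(s),\ \sum_{i\in b}g_i^{-1}(s)\Big\},\qquad
\hat L=\beta n_an_b\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$

**Corollary 3** (cf. [6, Theorems 1 and 2]). *Let $L=L_{\rm blk}$. Suppose that $s_0$ is not a pole of $f(s)$, and that $\|W\hat T_2(s_0)W^T\|\le M_1$ and $\max_i|g_i^{-1}(s_0)|\le M_2$ for finite $M_1,M_2$. If $|f(s_0)|(n_b\alpha+n_a\beta)>M_2+M_1M_2^2$, then*

$$
\|T_{yu}(s_0)-W\hat T_2(s_0)W^T\|\le\frac{(M_1M_2+1)^2}{|f(s_0)|(n_b\alpha+n_a\beta)-M_2-M_1M_2^2}. \tag{5}
$$

The proof is in Appendix C. Here $W^T$ sums the inputs over each group, and $W$ copies each aggregate output back to the members of its group.

## V. Conclusion

We have proved the approximation bound of Min and Mallada, under its original hypotheses and with its original constants, by combining two vector inequalities. The argument is the same for every rank, and a small change improves the constants. Like the original, the bound is pointwise in frequency and makes no claim about stability or time-domain responses.

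## Appendix

### A. Proof of Theorem 1

*Proof.* Drop the argument $s_0$, and write $D=G^{-1}$, $\mu=|f|\lambda_{k+1}(L)$ and $\kappa=1+M_1M_2$. Then $H=D+fL$, $\|D\|\le M_2$, and the threshold condition reads $\mu>\kappa M_2$. Take any $y\in\mathbb C^n$ and set

$$
u=Hy,\qquad e=y-T_ku,\qquad z=y-V_kV_k^Ty.
$$

By (2), $T_kHV_k=V_k$, so $I-T_kH$ annihilates $y-z$. Also $T_kLz=0$, because $V_k^TLz=\Lambda_kV_k^Tz=0$. Hence

$$
e=(I-T_kH)z=z-T_kDz,\qquad\text{so}\qquad \|e\|\le\kappa\|z\|. \tag{6}
$$

Expanding $y$ in the eigenvectors of $L$ gives $\mu\|z\|\le\|fLy\|$. Since $fLy=u-Dy$ and $y=T_ku+e$,

$$
\mu\|z\|\le\|u-DT_ku-De\|\le\kappa\|u\|+M_2\|e\|. \tag{7}
$$

Together, (6) and (7) give

$$
(\mu-\kappa M_2)\,\|e\|\le\kappa^2\|u\|. \tag{8}
$$

If $u=0$, then (8) forces $y=e=0$, so $H$ is invertible. Thus $u$ ranges over all of $\mathbb C^n$ and $e=(T_{yu}-T_k)u$, and (8) is the bound (3). ∎

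### B. Proof of Proposition 2

*Proof.* Keep the notation of Appendix A. In the identity $e=z-T_kDz$, the second term lies in the range of $V_k$ and is therefore orthogonal to $z$. Hence $\|e\|\le\rho\|z\|$.

Next, split $u=u_\parallel+u_\perp$ with $u_\parallel=V_kV_k^Tu$, so that $y=T_ku_\parallel+e$. Projecting $fLy=u-Dy$ onto the span of $v_{k+1},\dots,v_n$ gives

$$
\mu\|z\|\le\|u_\perp\|+M_2\|y\|\le\|u_\perp\|+M_1M_2\|u_\parallel\|+M_2\|e\|\le\rho\|u\|+M_2\|e\|,
$$

where the last step is the Cauchy–Schwarz inequality. Thus (6) and (7) hold with $\rho$ in place of $\kappa$, and the proof ends as in Appendix A. ∎

### C. Proof of Corollary 3

*Proof.* Let $w=n_b\mathbf 1_a-n_a\mathbf 1_b$. The edge weights give $L\mathbf 1_a=-L\mathbf 1_b=\beta w$. It follows that $Lw=n\beta w$ and $W^TLW=\hat L$.

A nonzero vector with zero sum that is supported on one group is an eigenvector of $L$. Its eigenvalue is $n_a\alpha+n_b\beta$ for group $a$ and $n_b\alpha+n_a\beta$ for group $b$. Together with $\mathbf 1_n$ and $w$, such vectors span $\mathbb R^n$. Since

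$$
0\le n\beta\le n_b\alpha+n_a\beta\le n_a\alpha+n_b\beta,
$$

we may take $v_2=w/\|w\|$, and $\lambda_3(L)=n_b\alpha+n_a\beta$.

Now $V_2=WS$ for an invertible real $2\times2$ matrix $S$, which cancels in (2). As $W^TG^{-1}W=\hat G^{-1}$, we obtain

$$
T_2=W(W^THW)^{-1}W^T=W(\hat G^{-1}+f\hat L)^{-1}W^T=W\hat T_2W^T.
$$

Theorem 1 with $k=2$ gives (5). ∎
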